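\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Nsep}{N_{\mathrm{sep}}}
\newcommand{\Ntom}{N^{\mathrm{tom}}}

\begin{document}

\title{How many density matrix elements can share one dataset?\\ Nearly tight bounds for independent measurements on disjoint groups of qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Global Clifford measurements estimate $K$ elements of an $n$-qubit density matrix to additive error $\epsilon$ from $\mathcal O(\log K/\epsilon^2)$ copies, because all elements share one dataset. We determine how much of this sharing survives when only a limited number of qubits can be measured jointly. Each copy is divided into freely chosen disjoint groups of at most $b$ qubits, which are measured independently; all choices may depend on the targets and on earlier copies. For $\epsilon$ below an absolute constant, we prove that the worst-case sample complexity over system sizes, targets and states is $\epsilon^{-2}(1+\kappa/b)$, where $\kappa=\min\{K,\epsilon^{-2}\}$, up to factors polylogarithmic in $\kappa$. The number of elements that can always share data therefore grows only about linearly with $b$. For $b=1$ the lower bound holds for all separable measurements, including those with feed-forward within a copy, and measuring the elements one at a time is optimal up to a constant when $\epsilon\le 1/(32K)$. We also consider reconstructing a $d\times d$ principal block of an arbitrary state to trace-norm error $\epsilon$. For $b\ge 24\log_2 d$ the worst-case complexity is $d^3\epsilon^{-2}(1+d/b)$, up to factors polylogarithmic in $d$. For single-qubit measurements it is $\Theta(d^5/\epsilon^2)$ when $\epsilon$ is below a constant multiple of $d^{-1/2}$.
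\end{abstract}

\maketitle

\section{Introduction}

The off-diagonal elements of a density matrix record the coherence between basis states. In a system of many qubits there are far too many to measure them all, and an experiment usually needs only a chosen list. Direct measurement protocols (DMPs) were developed to read such elements without reconstructing the whole state~\cite{lundeen,thekkadath,calderaro}.

Randomized measurements make it possible to read many elements from the same data. Morris and Daki\'c showed this with mutually unbiased bases (MUBs)~\cite{morris}, and classical shadow tomography provides a general framework~\cite{hkp}. Wang~\cite{wang} applied that framework to direct measurement. His protocol, DMP-ST, estimates $K$ elements to error $\epsilon$ from $\mathcal O(\log K/\epsilon^2)$ copies, whereas treating them separately takes a number of copies at least linear in $K$. It also gives tomography in dimension $d$ from $\mathcal O(d^3\log d/\epsilon^2)$ copies.

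This comparison leaves open which physical resource is responsible for the saving. The linear cost is that of particular protocols and is not a lower bound. The Clifford and MUB circuits of DMP-ST entangle all the qubits, although any one element can be estimated with single-qubit measurements from $\mathcal O(1/\epsilon^2)$ copies. Lee, Jiang and Sharma~\cite{ljs} use such measurements, one element at a time, to learn sparse states. One might hope that a better choice of single-qubit measurements would share data as well. Failing that, $K$ elements involve at most $2K$ basis states, which suggests that joint measurements on about $\log K$ qubits should suffice. Known lower bounds for single-qubit tomography~\cite{adly1,adly2} concern the entire density matrix and do not determine the cost as a function of $K$ and the number of jointly measured qubits.

In this work we show that both hopes fail, and we find the trade-off that holds instead. Suppose that each copy is divided into disjoint groups of at most $b$ qubits, which are measured independently. The groups and the measurements are arbitrary and may change adaptively from copy to copy. For $\epsilon$ below a constant, the worst-case sample complexity is
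\begin{equation}\label{eq:law}
\frac1{\epsilon^2}\Big(1+\frac{\kappa}{b}\Big),\qquad \kappa=\min\{K,\epsilon^{-2}\},
\end{equation}
up to factors polylogarithmic in $\kappa$ (Theorem~\ref{thm:groups}). The upper bound holds for any number of qubits, and the lower bound needs only $\mathcal O(b\log^6\kappa)$ qubits. For $b=1$ a separate construction gives the lower bound for all separable measurements, so classical communication between the qubits does not help (Theorem~\ref{thm:single}). For $b>1$ our lower bound does not cover feed-forward between groups within a copy.

A similar law governs trace-norm reconstruction of the block of an arbitrary state on $d$ given basis states. For $b\ge24\log_2d$ the cost is $d^3\epsilon^{-2}(1+d/b)$, up to factors polylogarithmic in $d$. With single-qubit measurements and $\epsilon\sqrt d$ below a constant, it rises to $\Theta(d^5/\epsilon^2)$ (Theorem~\ref{thm:tomography}).

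The protocol behind Eq.~(\ref{eq:law}) chooses the groups so that local checks verify that the system is in one of the relevant basis states, without revealing which one. The lower bound rests on a conflict between two requirements. A measurement must be sensitive to bit flips, or it confuses a target element with translated copies of that element. But sensitivity to bit flips destroys the coherence of almost every target on a suitably chosen list.

\section{Sample complexity of single-qubit direct measurement protocols}

\subsection{Measurement Models}

We identify strings in $\{0,1\}^n$ with subsets of $[n]=\{1,\dots,n\}$. We write $x+y$ for addition modulo two, $x_B$ for the restriction of $x$ to a set $B$ of qubits, and $\rho_{xx'}=\langle x|\rho|x'\rangle$. For a set $S$ of strings, $\rho_S$ is the principal submatrix of $\rho$ on $S$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$, and $\log$ has base two. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\epsilon_0$ is a sufficiently small absolute constant.

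A POVM is \emph{$b$-local} if it is a tensor product of arbitrary POVMs on disjoint groups of at most $b$ qubits. Shadow protocols with locally entangled bases~\cite{ippoliti} are examples. A POVM is \emph{separable} if each element is a nonnegative combination of projectors onto products of single-qubit states. This class contains every scheme that couples each qubit to its own independently prepared pointers, with arbitrary classical communication between them. We write all POVMs with finitely many outcomes.

A protocol measures $N$ copies of $\rho$ one after another. Each measurement, including its division into groups, may depend on the targets, on random choices and on all earlier outcomes. Let $N_b(K,\epsilon)$ be the least $N$ with the following property. For every $n$ and every list of at most $K$ off-diagonal positions, some protocol with $b$-local measurements estimates all listed elements of every state to error $\epsilon$, with probability at least $2/3$. Define $\Nsep(K,\epsilon)$ in the same way for separable measurements. Clearly $\Nsep\le N_1$. Throughout, $K\ge2$, $0<\epsilon\le\epsilon_0$ and $\kappa=\min\{K,\epsilon^{-2}\}$.

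\subsection{Diagonal Screening and a Single Off-diagonal Element}

Positivity allows a long list to be shortened after measuring the diagonal, as in threshold tomography~\cite{binosi}.

\begin{lemma}\label{lem:screen}
From $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$ computational basis measurements one obtains a set of at most $4\epsilon^{-2}$ positions that, with probability at least $9/10$, contains every $(x,x')$ with $|\rho_{xx'}|>\epsilon$.
\end{lemma}

\begin{proof}
Let $f_x$ be the empirical frequencies, and keep the pairs with $f_xf_{x'}\ge\epsilon^2/4$. There are at most $4\epsilon^{-2}$ of them, since $\sum_{x,x'}f_xf_{x'}=1$. At most $\epsilon^{-2}$ strings have $\rho_{xx}\ge\epsilon^2$. By the Chernoff and union bounds, all of these satisfy $f_x\ge\rho_{xx}/2$ with probability at least $9/10$. If $|\rho_{xx'}|>\epsilon$, then $\rho_{xx}\rho_{x'x'}>\epsilon^2$. Both strings are therefore of this kind, and the pair is kept.
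\end{proof}

When $K>\epsilon^{-2}$, we apply this lemma and output zero for the discarded targets. In all upper bounds we may thus assume that there are at most $4\kappa$ targets, at a cost of $\mathcal O(\epsilon^{-2}\log\kappa)$ copies.

The next lemma is the familiar single-qubit estimator for one element (see, e.g., Ref.~\cite{ljs}), with weights that we will need later.

\begin{lemma}\label{lem:one}
Let $x\ne x'$, and let $\pi$ be a real function on the strings $w$ that vanish wherever $x$ and $x'$ differ. There is a $1$-local measurement with an estimator $Y$ such that
\[
|Y|\le\max_w|\pi(w)|,\qquad \E Y=\sum_w\pi(w)\,\rho_{x+w,\,x'+w}.
\]
In particular, $\rho_{xx'}$ has an unbiased estimator of modulus at most one.
\end{lemma}

\begin{proof}
Measure $Z$ on the qubits where $x$ and $x'$ agree, and let $w$ mark the outcomes that differ from $x$. On each other qubit measure one of the two remaining Pauli operators at random. This is the POVM
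\[
M_\zeta=\tfrac14(|0\rangle+\zeta|1\rangle)(\langle0|+\bar\zeta\langle1|),\qquad \zeta\in\{\pm1,\pm i\},
\]
and $\sum_\zeta\zeta M_\zeta=\kb01$. Multiply $\pi(w)$ by the outcome $\zeta$ of each such qubit on which $x$ is $1$, and by $\bar\zeta$ for each on which $x$ is $0$. The expectation of the result is that of the operator $\sum_w\pi(w)\kb{x'+w}{x+w}$.
\end{proof}

\subsection{An Information Bound for Adaptive Protocols}

Our lower bounds use standard testing arguments, similar to those of Refs.~\cite{cchl,adly1}. Fix a state $\rho_0$ and traceless Hermitian operators $H_1,\dots,H_K$ supported within the support of $\rho_0$. The Fisher information of a POVM $M=\{M_v\}$ in the direction $H_k$ is
\[
I_k(M)=\sum_v\frac{[\tr(M_vH_k)]^2}{\tr(M_v\rho_0)},
\]
where terms with zero denominator are omitted. By the Cauchy--Schwarz inequality, splitting the elements of $M$ into rank-one parts cannot decrease $I_k$.

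\begin{lemma}\label{lem:info}
Suppose that $\sum_kI_k(M)\le F$ for every allowed measurement. Let $\alpha>0$, and consider a protocol that uses $N$ copies. For $\theta\in\{\pm1\}^K$ put $\rho_\theta=\rho_0+\alpha\sum_k\theta_kH_k$.
\begin{enumerate}
\item[(a)] Assume $\rho_0+\alpha H_k\ge\rho_0/2$ for all $k$. If, for every $k$, the measurement record distinguishes $\rho_0$ from $\rho_0+\alpha H_k$ with both error probabilities at most $1/3$, then $N\ge cK/(\alpha^2F)$.
\item[(b)] Assume $\rho_\theta\ge\rho_0/2$ on a set $G$ containing at least $99\%$ of the sign vectors. If, for every $\theta\in G$, the protocol outputs a vector within Hamming distance $K/20$ of $\theta$ with probability at least $2/3$, then $N\ge cK/(\alpha^2F)$.
\item[(c)] Assume $\rho_\theta\ge\rho_0/2$ for all $\theta$. If the protocol always recovers $\theta$ with probability at least $2/3$, then $N\ge cK\log K/(\alpha^2F)$.
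\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_\rho$ be the distribution of the record, including the random choices. Suppose $\rho-\rho'=\pm aH_k$ and $\rho'\ge\rho_0/2$. The relative entropy $D$ is at most the $\chi^2$ divergence, so the chain rule gives
\begin{equation}\label{eq:chain}
D(P_\rho\|P_{\rho'})\le2a^2\,\E_\rho\sum_{j=1}^NI_k(M^{(j)}),
\end{equation}
where $M^{(j)}$ is the $j$th measurement. The expectation is taken under $\rho$. We can therefore sum over $k$ with $\rho$ fixed, even for an adaptive protocol.

(a) Take $\rho=\rho_0$. Each of the $K$ relative entropies is at least $\frac13\ln2$, and their sum is at most $2\alpha^2FN$.

(b) Write $P_\theta=P_{\rho_\theta}$, and let $\theta^k$ be $\theta$ with its $k$th sign reversed. For $\theta\in G$, Eq.~(\ref{eq:chain}) gives
\begin{equation}\label{eq:neighbors}
\sum_{k:\,\theta^k\in G}D(P_\theta\|P_{\theta^k})\le8\alpha^2FN.
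\end{equation}
Choose $\theta$ and $k$ uniformly. With probability at least $0.98$, both $\theta$ and $\theta^k$ lie in $G$. Let $p$ be the probability that this happens and the $k$th output sign is wrong. By assumption $p\le\frac13+\frac1{20}$. Pairing $\theta$ with $\theta^k$ and applying Pinsker's and Jensen's inequalities gives $p\ge0.49-\frac12\sqrt{4\alpha^2FN/K}$. The claim follows.

(c) Let $q_k(\theta)$ be the probability of the output $\theta$ under $P_{\theta^k}$. Each such output is an error, so the average of $\sum_kq_k(\theta)$ over $\theta$ is at most $1/3$. Fix a $\theta$ for which this sum is at most $1/3$. Data processing gives $D(P_\theta\|P_{\theta^k})\ge\frac23\ln(1/q_k)-\ln2$. By convexity, the sum over $k$ is at least $K(\frac23\ln(3K)-\ln2)\ge\frac23K\ln K$. Now apply Eq.~(\ref{eq:neighbors}).
\end{proof}

\subsection{Multiple Off-diagonal Elements}

\begin{theorem}\label{thm:single}
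Single-qubit and separable measurements satisfy the following bounds.
\begin{enumerate}
\item For all $K\ge2$ and $\epsilon\le\epsilon_0$,
\[
\frac{c\,\kappa}{\epsilon^2}\le\Nsep(K,\epsilon)\le N_1(K,\epsilon)\le\frac{C\kappa\log\kappa}{\epsilon^2}.
\]
\item If also $\epsilon\le1/(32K)$, then both quantities are $\Theta(K\log K/\epsilon^2)$.
\item For each $\delta>0$ there is a constant $C_\delta$ such that, for all sufficiently small $\epsilon$ and all $n\ge C_\delta\log(1/\epsilon)$, separable measurements need at least $\epsilon^{-4+\delta}$ copies to estimate all elements of an $n$-qubit state to error $\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bound, apply Lemma~\ref{lem:one} separately to each of the at most $4\kappa$ targets. By Hoeffding's inequality, $\mathcal O(\epsilon^{-2}\log\kappa)$ copies per target suffice.

For the lower bounds, fix $1\le t\le n/2$ and put $K_t=\binom nt$. For each $t$-element set $T\subset[n]$, with complement $T^c$, define
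\begin{equation}\label{eq:AT}
A_T=\bigotimes_{i\in T}Z_i\otimes\bigotimes_{i\notin T}\kb01_i=\sum_{y\subseteq T}(-1)^{|y|}\kb{y}{y\cup T^c},\qquad H_T=A_T+A_T^\dagger.
\end{equation}
The targets are the positions $(\emptyset,T^c)$. The element $\langle\emptyset|H_{T'}|T^c\rangle$ is one if $T'=T$ and zero otherwise. Let $\tau_T$ be the uniform mixture of the $2^{t+1}$ distinct basis states occurring in Eq.~(\ref{eq:AT}), and set
\begin{equation}\label{eq:rho0sep}
\rho_0=\frac{I}{2^{n+1}}+\frac1{2K_t}\sum_T\tau_T.
\end{equation}

\textit{Fisher information.} Let $|v\rangle$ be a unit product vector and $z_i=\langle v|Z_i|v\rangle$. Then
\[
\sum_{|T|=t}|\langle v|A_T|v\rangle|^2=4^{t-n}\sum_{|T|=t}\ \prod_{i\in T}z_i^2\prod_{i\notin T}(1-z_i^2)\le4^{t-n},
\]
because the products sum to one over all subsets of $[n]$. A separable POVM can be split into elements $\lambda_v\kb vv$ with product vectors $v$ and $\sum_v\lambda_v=2^n$. Since $\rho_0\ge2^{-n-1}I$,
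\begin{equation}\label{eq:Fsep}
\sum_TI_T(M)\le2^n\cdot4\cdot4^{t-n}\cdot2^{n+1}=8\cdot4^t.
\end{equation}

\textit{Positivity.} For strings $u,u'$ and numbers $p,p'>0$,
\begin{equation}\label{eq:amgm}
\pm(\kb u{u'}+\kb{u'}u)\le\frac{p\kb uu+p'\kb{u'}{u'}}{\sqrt{pp'}}.
\end{equation}
Taking $p=p'$ gives $\pm H_T\le2^{t+1}\tau_T$. Hence
\begin{equation}\label{eq:posall}
\pm\sum_T\theta_TH_T\le2^{t+2}K_t\,\rho_0\qquad\text{whenever all }\theta_T\in[-1,1].
\end{equation}
For a single $H_T$ we can do better. Let $y\subseteq T$ have $j$ elements, and let $p,p'$ be the weights of $y$ and $y\cup T^c$ in $\rho_0$. Then
\[
p\ge2^{-t-2}\frac{\binom tj}{\binom nj},\qquad p'\ge2^{-t-2}\frac{\binom tj}{\binom n{t-j}}.
\]
Since $t\le n/2$, we have $\binom nj\binom n{t-j}\le2^t\binom nj\binom{n-j}{t-j}=2^tK_t\binom tj$. Thus $pp'\ge8^{-t}/(16K_t)$, and Eq.~(\ref{eq:amgm}) gives $\pm H_T\le4\cdot3^t\sqrt{K_t}\,\rho_0$.

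\textit{Sample complexity.} An estimate with error $\epsilon$ distinguishes the values $0$ and $\alpha=3\epsilon$. Lemma~\ref{lem:info}(a) therefore yields
\begin{equation}\label{eq:generalt}
N\ge\frac{cK_t}{4^t\epsilon^2}\qquad\text{if}\qquad24\cdot3^t\sqrt{K_t}\,\epsilon\le1.
\end{equation}
For part 1, take $t=1$ and $n=\min\{K,\lfloor(72\epsilon)^{-2}\rfloor\}$. For part 2, take $t=1$, $n=K$ and $\alpha=2\epsilon$. The estimates then determine every sign $\theta_T$, and Lemma~\ref{lem:info}(c) applies by Eq.~(\ref{eq:posall}).

For part 3, use $Qt$ qubits for a large integer $Q$, and leave any others in $|0\rangle$. Then $Q^t\le K_t\le(eQ)^t$. Choose the largest $t$ with $24(3\sqrt{eQ})^t\epsilon\le1$. Equation~(\ref{eq:generalt}) gives $N\ge c(Q/4)^t\epsilon^{-2}$. The claim follows because $\ln(Q/4)/\ln(3\sqrt{eQ})\to2$ as $Q\to\infty$.
\end{proof}

\begin{remark}
The list in part 2 is explicit. It consists of the coherences between $|0\cdots0\rangle$ and the $n$ basis states with exactly one zero. For $\epsilon\le1/(32n)$, separable measurements need $\Omega(n\log n/\epsilon^2)$ copies for this list, whereas DMP-ST needs $\mathcal O(\log n/\epsilon^2)$.
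\end{remark}

\section{Estimating multiple density matrix elements with groups of qubits}

\subsection{A Protocol That Shares Data}

Let $S$ be a set of strings, and put $S_B=\{x_B:x\in S\}$. Given a partition of the qubits, we say that a string $u$ \emph{passes} if $u_B\in S_B$ for every group $B$. For a fixed partition, a string outside $S$ may pass by imitating different members of $S$ on different groups. We now construct a random partition for which this is unlikely.

We use Edmonds' base packing theorem~\cite{edmonds} in the following form. A finite family of vectors in a vector space $V$ contains $m$ disjoint bases if and only if, for every subspace $U$, at least $m(\dim V-\dim U)$ of its members lie outside $U$. The layers in the proof come from the principal partition of a matroid~\cite{fujishige}.

\begin{lemma}\label{lem:partition}
Let $S\subseteq\{0,1\}^n$ have $s\ge2$ elements, and let $R\ge5$ be an integer. There is a random partition of $[n]$ into groups of size at most $2Rs$ such that:
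\begin{enumerate}
\item the members of $S$ always have distinct restrictions to the first group $B_1$;
\item each fixed $u\notin S$ passes with probability at most $2^{-R/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x^\circ\in S$. Let $\mathcal C$ be the linear code spanned by the strings $x+x^\circ$ with $x\in S$, and let $\ell<s$ be its dimension. The columns $a_1,\dots,a_n$ of a generator matrix span $\F_2^\ell$. The codewords are the strings $(f(a_i))_{i\in[n]}$, where $f$ is a linear functional on $\F_2^\ell$. Each qubit with $a_i=0$ forms a group by itself.

\textit{Layers.} Put $V_0=\{0\}$. As long as $V_{j-1}\ne\F_2^\ell$, choose a subspace $V_j\supsetneq V_{j-1}$ that maximizes
\[
\nu_j=\frac{|\{i:a_i\in V_j\setminus V_{j-1}\}|}{\ell_j},\qquad\ell_j=\dim V_j-\dim V_{j-1}.
\]
The qubits counted in the numerator form layer $j$. Adjoining one column to $V_{j-1}$ shows that $\nu_j\ge1$. Also $\nu_j\ge\nu_{j+1}$, since otherwise $V_{j+1}$ would have been a better choice than $V_j$.

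View the columns of layer $j$ in the quotient $V_j/V_{j-1}$. By maximality, a subspace $U$ of the quotient contains at most $\nu_j\dim U$ of them, so at least $\nu_j(\ell_j-\dim U)$ lie outside $U$. Edmonds' theorem provides $m_j=\lfloor\nu_j\rfloor$ disjoint bases of the quotient. Fewer than $\ell_j$ qubits of the layer are left over.

\textit{Groups.} Put $g_j=\max\{1,\lfloor m_j/R\rfloor\}$. Order the $m_j$ bases of layer $j$ uniformly at random. Give $R$ of them to each of $B_2,\dots,B_{g_j}$, and give the rest, fewer than $2R$, to $B_1$. Put all leftover qubits in $B_1$. Every group has at most $2R\sum_j\ell_j\le2Rs$ qubits.

The numbers $g_j$ are nonincreasing. Hence a group that receives a basis of layer $j$ also receives a basis of every earlier layer. The columns in $B_1$ span $\F_2^\ell$, so a codeword is determined by its restriction to $B_1$. This proves the first property.

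\textit{Strings outside $S$.} Let $u\notin S$ and $w=u+x^\circ$. If $w\in\mathcal C$, then $u_{B_1}\notin S_{B_1}$ by the preceding paragraph, and $u$ never passes. So assume $w\notin\mathcal C$. If $u$ passes, then on each group $w$ agrees with some functional. This is impossible if $w_i=1$ for a qubit with $a_i=0$, so assume there is no such qubit. It is also impossible if one functional agrees with $w$ on all the chosen bases. Indeed, that functional must then disagree with $w$ on a leftover qubit, and the check on $B_1$ fails.

In the remaining case, let $j$ be the first index for which no functional agrees with $w$ on all bases of layers $1,\dots,j$. The earlier layers determine a functional $f$ on $V_{j-1}$. Each basis of layer $j$ determines a unique extension of $f$ to $V_j$ that agrees with $w$ on that basis. Call this extension the color of the basis. At least two colors occur. If $u$ passes, then all layer-$j$ bases in any one group have the same color, because that group also determines $f$. This cannot happen when $g_j=1$.

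Suppose $g_j\ge2$, so that each of these groups receives at least $R$ bases of layer $j$. A smallest color class has size $a\le m_j/2$, and it occupies a uniformly random set of $a$ of the $m_j$ places. For $u$ to pass, this set must be a union of at most $a/R$ groups, and in particular $a\ge R$. Since $a/R\le g_j\le m_j/R$, the probability of this event is at most
\[
\binom{m_j}{a}^{-1}\sum_{k\le a/R}\binom{g_j}{k}\le\Big(\frac{m_j}a\Big)^{-a}\Big(\frac{em_j}a\Big)^{a/R}\le\Big(\frac{m_j}a\Big)^{-a/2}\le2^{-R/2}.
\]
The middle inequality uses $m_j/a\ge2$ and $R\ge5$.
\end{proof}

\begin{lemma}\label{lem:batch}
Let $S$ have $s\ge2$ elements, and let $R\ge5$ be an integer such that $\eta=2^{-R/2}\le s^{-2}$. If $b\ge2Rs$, then one randomized $b$-local measurement yields estimators $\hat\rho_{xx'}$ for all distinct $x,x'\in S$, with
\[
\E\hat\rho_{xx'}=\rho_{xx'},\qquad|\hat\rho_{xx'}|\le2,\qquad\E|\hat\rho_{xx'}|^2\le2\tr\rho_S+4\eta.
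\]
\end{lemma}

\begin{proof}
Draw the partition of Lemma~\ref{lem:partition}. In each group $B$, take a Fourier basis of the span of $S_B$ and multiply each coordinate by an independent uniform phase. Measure in this basis, with the orthogonal complement as a rejection outcome. An accepted outcome is a vector $|S_B|^{-1/2}\sum_{u\in S_B}\xi_u|u\rangle$ with known phases $\xi_u$.

Weight this outcome by $\xi_u\bar\xi_{u'}$, sum over outcomes and average over the phases. The resulting operator is $\kb{u'}u$ if $u\ne u'$, and the projector onto the span of $S_B$ if $u=u'$. Define
\[
Y_{xx'}=\prod_B\xi_{x_B}\bar\xi_{x'_B}
\]
if no group rejects, and $Y_{xx'}=0$ otherwise. Then
\begin{equation}\label{eq:bias}
\E Y_{xx'}=\rho_{xx'}+\sum_{w\ne0}\pi(w)\,\rho_{x+w,\,x'+w}.
\end{equation}
Here $\pi(w)$ is the probability that $x+w$ passes and that $w$ vanishes on every group where $x$ and $x'$ differ. The group $B_1$ is always one of these. For $w\ne0$, the first property in Lemma~\ref{lem:partition} gives $\pi(w)=0$ if $x+w\in S$, and the second gives $\pi(w)\le\eta$ otherwise. Moreover,
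\[
\E|Y_{xx'}|^2=\sum_u\rho_{uu}\Pr[u\text{ passes}]\le\tr\rho_S+\eta.
\]

By Lemma~\ref{lem:one}, the sum in Eq.~(\ref{eq:bias}) has an unbiased single-qubit estimator $Y'_{xx'}$ of modulus at most $\eta$. We combine the two measurements. With probability $1/2$, perform the group measurement and output $2Y_{xx'}$ for every pair. Otherwise choose one ordered pair uniformly, output $-2s(s-1)Y'_{xx'}$ for that pair, and output zero for all others. The result is unbiased and has modulus at most two. Its second moment is at most $2(\tr\rho_S+\eta)+2s^2\eta^2\le2\tr\rho_S+4\eta$.
\end{proof}

\begin{remark}
The weights $\pi(w)$ are needed only to remove the bias exactly. If the correction is omitted, Eq.~(\ref{eq:bias}) shows that the bias is at most $2^{-R/2}$, and each estimate is an average of products of observed phases.
\end{remark}

\subsection{Elements That Cannot Share Data}

We now construct targets for which Lemma~\ref{lem:batch} is nearly the best possible. The first ingredient is a signed sequence of bounded total weight that annihilates polynomials of low degree. It is a version of the dual polynomial for the OR function due to \v Spalek~\cite{spalek} and to Bun and Thaler~\cite{bunthaler}.

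\begin{lemma}\label{lem:dual}
For every integer $r\ge1$ there are real numbers $c_0,\dots,c_W$, where $W=2r^2$, such that $c_0=1$, $\sum_w|c_w|\le10$, and $\sum_wc_wP(w)=0$ for every polynomial $P$ of degree at most $r$.
\end{lemma}

\begin{proof}
Express $P(0)$ by Lagrange interpolation at the $r+1$ nodes $1$ and $2j^2$, $1\le j\le r$. Let $c_w$ be minus the coefficient of $P(w)$ at these nodes, and zero at all other $w>0$. Then
\[
|c_1|=\prod_{j=1}^r\frac{2j^2}{2j^2-1}\le e^{\pi^2/6},\qquad|c_{2j^2}|=\frac1{2j^2-1}\cdot\frac{2(r!)^2}{(r-j)!\,(r+j)!}\le\frac2{j^2}.
\]
The total weight is at most $1+e^{\pi^2/6}+\pi^2/3<10$.
\end{proof}

Fix integers $b\ge1$, $m\ge2$ and $1\le m'\le m$. We will use $m'=1$ for entrywise estimation and $m'=m$ for tomography. Without trying to optimize constants, put
\begin{equation}\label{eq:parameters}
r=\lceil5\ln m\rceil,\qquad W=2r^2,\qquad\gamma=\frac1{100r},\qquad h=\frac{16r}{\gamma^3},\qquad n=3200\,bhr^2.
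\end{equation}
The system has $n=\mathcal O(b\log^6m)$ data qubits and $\lceil\log m'\rceil\le r$ label qubits. The label qubits store an integer $0\le l<m'$.

Consider a partition of the data qubits and a set $T\subseteq[n]$. Call $x\subseteq[n]$ \emph{typical} for this pair if at least $\gamma h/4$ elements of $x\cap T$ share their group with no other element of $x$.

\begin{lemma}\label{lem:strings}
There are distinct $h$-element sets $x_1,\dots,x_m\subseteq[n]$ with the following property. For every partition into groups of size at most $b$, and every $T$ with $|T|>\gamma n$, fewer than
\[
E=\lceil2n\ln(2n)/r^3\rceil
\]
of these sets fail to be typical.
\end{lemma}

\begin{proof}
Fix the partition and $T$, and draw the elements of a uniform $h$-element set one at a time. Note that $hb/n\le\gamma/32$. Conditionally on the earlier draws, each draw lies in $T$ with probability at least $31\gamma/32$. It lies in an already occupied group with probability at most $\gamma/31$.

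By the Chernoff bounds, except with probability $2e^{-\gamma h/25}\le e^{-2r^3}$, at least $\gamma h/2$ draws lie in $T$ and at most $\gamma h/8$ fall in occupied groups. In that case at most $\gamma h/4$ elements share a group with another element, so the set is typical.

Now choose the $m$ sets independently. The probability that $E$ or more are atypical is at most $m^Ee^{-2r^3E}\le e^{-r^3E}\le(2n)^{-2n}$. There are at most $(2n)^n$ choices of the partition and $T$. Two of the sets coincide with probability at most $m^22^{-h}$. A union bound completes the proof.
\end{proof}

Fix these sets, and define
\begin{equation}\label{eq:Akl}
A_{kl}=\sum_{w=0}^W\frac{c_w}{\binom{n-h}{w}}\sum_{\substack{y\subseteq[n]\setminus x_k\\|y|=w}}\kb{y,l}{y+x_k,0},\qquad H_{kl}=A_{kl}+A_{kl}^\dagger.
\end{equation}
The term $w=0$ is the target matrix unit, and the other terms are its translates. In particular,
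\begin{equation}\label{eq:targets}
\langle\emptyset,l|H_{k'l'}|x_k,0\rangle=\delta_{kk'}\delta_{ll'}.
\end{equation}

For a POVM $M$ and any operator $X$, write $\|X\|_M=\sum_v|\tr(M_vX)|$. This seminorm is at most $\|X\|_1$. It is multiplicative when $M$ and $X$ are both tensor products over the same groups. The next lemma says that every $b$-local measurement is almost blind to all but a few of the sets $x_k$. Its first case uses a generating function, in the spirit of lower bounds for population recovery~\cite{psw}.

\begin{lemma}\label{lem:hiding}
For every $b$-local POVM $M$ on the data and label qubits, all but at most $E$ indices $k$ satisfy
\[
\|A_{kl}\|_M\le10\,m^{-2}\qquad\text{for every }l.
\]
\end{lemma}

\begin{proof}
Write $M=\bigotimes_BM_B$. For a data qubit $i$ in the group $B$, let $|\mathbf0\rangle$ be the all-zero state of $B$, and let $|e_i\rangle$ be that state with qubit $i$ flipped. Define the sensitivity of the measurement to this flip, and the set of sensitive qubits, by
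\[
\delta_i=\big\|\kb{e_i}{e_i}-\kb{\mathbf0}{\mathbf0}\big\|_{M_B}\in[0,2],\qquad T=\{i\in[n]:\delta_i>\gamma\}.
\]

\textit{Case 1: $|T|\le\gamma n$.} We show that the translates cancel the target, for every $k$ and $l$. In this case $\sum_i\delta_i\le3\gamma n$. Put $\Delta=\kb11-\kb00$, and consider the operator polynomial
\[
Q(z)=\bigotimes_{i\in x_k}\kb01_i\otimes\bigotimes_{i\in[n]\setminus x_k}\big(\kb00+z\Delta\big)_i\otimes\kb l0=\sum_j\binom{n-h}jz^jD_j.
\]
Here $D_j$ is the average of the terms that contain exactly $j$ factors $\Delta$. Substituting $\kb11=\kb00+\Delta$ in Eq.~(\ref{eq:Akl}) gives
\begin{equation}\label{eq:newton}
A_{kl}=\sum_{j=r+1}^W\Big[\sum_wc_w\binom wj\Big]D_j.
\end{equation}
The terms with $j\le r$ vanish by Lemma~\ref{lem:dual}, since $\binom wj$ is a polynomial of degree $j$ in $w$.

We bound $\|Q(z)\|_M$ on the circle $|z|=\lambda=4W/n$, one group at a time. At most $2h$ groups meet $x_k$ or the label register. By the trace-norm bound, together they contribute a factor of at most $(1+2\lambda)^{2hb}$. On any other group $B$, expand in $z$ and bound the terms of degree at least two by their trace norms. Since $2\lambda b\le1$, this group contributes at most
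\[
1+\lambda\sum_{i\in B}\delta_i+(2\lambda|B|)^2.
\]
Multiplying these bounds and using Eq.~(\ref{eq:parameters}), we obtain
\[
\|Q(z)\|_M\le\exp\big(4\lambda hb+3\lambda\gamma n+4\lambda^2bn\big)\le\exp(0.01+0.24r+0.01)\le e^{0.26r}.
\]
Cauchy's integral formula now gives $\binom{n-h}j\lambda^j\|D_j\|_M\le e^{0.26r}$. For $w\le W$ we also have
\[
\binom wj\Big/\binom{n-h}j\le\Big(\frac W{n-h}\Big)^j\le\Big(\frac\lambda2\Big)^j.
\]
Inserting both bounds in Eq.~(\ref{eq:newton}) yields
\[
\|A_{kl}\|_M\le10\,e^{0.26r}\sum_{j>r}2^{-j}\le10\,e^{-0.4r}\le10\,m^{-2}.
\]

\textit{Case 2: $|T|>\gamma n$.} We show that the measurement destroys the coherence of every term in Eq.~(\ref{eq:Akl}). Apply Lemma~\ref{lem:strings} to the partition induced on the data qubits. All but at most $E$ of the sets $x_k$ are typical. Fix such a $k$ and a term $\kb{y,l}{y+x_k,0}$.

At least $\gamma h/4=4r/\gamma^2$ groups meet $x_k$ in a single qubit, which lies in $T$. At most $W+r\le0.8\,r/\gamma^2$ of them meet $y$ or the label register. On each of the others, the term acts as $\kb{\mathbf0}{e_i}$ with $i\in T$. Let $p$ and $q$ be the outcome distributions of $M_B$ on $|\mathbf0\rangle$ and $|e_i\rangle$. The Cauchy--Schwarz inequality gives
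\[
\big\|\kb{\mathbf0}{e_i}\big\|_{M_B}\le\sum_v\sqrt{p_vq_v}\le\sqrt{1-\delta_i^2/4}\le e^{-\gamma^2/8}.
\]
There are at least $3.2\,r/\gamma^2$ such groups, and every other group contributes a factor of at most one. The term therefore has seminorm at most $e^{-0.4r}\le m^{-2}$. The absolute values of the coefficients in Eq.~(\ref{eq:Akl}) sum to at most $10$.
\end{proof}

It remains to place these operators inside valid states.

\begin{lemma}\label{lem:states}
There is a diagonal state $\rho_0$ with two properties. First, for every real $m\times m'$ matrix $\theta$,
\begin{equation}\label{eq:posgroup}
\pm\sum_{k,l}\theta_{kl}H_{kl}\le22\sqrt{mm'}\,\|\theta\|\,\rho_0.
\end{equation}
Second, every $b$-local POVM satisfies
\begin{equation}\label{eq:Fgroup}
\sum_{k,l}I_{kl}(M)\le Cm'\min\{m,\ b\log^4m\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu$ be the probability distribution on sets $y\subseteq[n]$ of size at most $W$ with $\mu(y)$ proportional to $|c_{|y|}|/\binom n{|y|}$. For $w\le W$,
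\[
\binom nw\Big/\binom{n-h}w\le(1+2h/n)^W\le1.1.
\]
The coefficient of the term $y$ in Eq.~(\ref{eq:Akl}) therefore has modulus at most $11\mu(y)$. Define the states
\[
\sigma=\frac1{m'}\sum_{y,l}\mu(y)\kb{y,l}{y,l},\qquad\tau_k=\sum_y\mu(y)\kb{y+x_k,0}{y+x_k,0},\qquad\rho_0=\frac\sigma2+\frac1{2m}\sum_k\tau_k.
\]

For fixed $y$, let $P_y$ and $P'_y$ project onto the spans of $\{|y,l\rangle\}_l$ and $\{|y+x_k,0\rangle\}_k$. The operator
\[
X_y=\sum_{k:\,x_k\cap y=\emptyset}\ \sum_l\theta_{kl}\kb{y,l}{y+x_k,0}
\]
is represented by a submatrix of $\theta^{\mathsf T}$. Hence $\|X_y\|\le\|\theta\|$ and $X_y=P_yX_yP'_y$. The inequality of arithmetic and geometric means gives
\[
\pm(X_y+X_y^\dagger)\le\sqrt{mm'}\,\|\theta\|\Big(\frac{P_y}{m'}+\frac{P'_y}m\Big).
\]
The coefficient of $y$ in Eq.~(\ref{eq:Akl}) does not depend on $k$ or $l$. Summing over $y$ therefore proves Eq.~(\ref{eq:posgroup}).

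For any vector $v$, the Cauchy--Schwarz inequality in $y$ gives
\[
\sum_l|\langle v|A_{kl}|v\rangle|^2\le121\,m'\,\langle v|\sigma|v\rangle\,\langle v|\tau_k|v\rangle.
\]
Split $M$ into rank-one elements and use $\rho_0\ge\sigma/2$. This shows that $\sum_lI_{kl}(M)\le968\,m'$ for every $k$.

If $k$ satisfies the conclusion of Lemma~\ref{lem:hiding}, there is a much better bound. Equation~(\ref{eq:posgroup}) gives $\pm H_{kl}\le22m\rho_0$, and so
\[
I_{kl}(M)\le22m\,\|H_{kl}\|_M\le440/m.
\]
The total information is thus at most $968\,m'\min\{m,E\}+440\,m'$. If $b\le m$, then $\ln n=\mathcal O(\log m)$ and $E=\mathcal O(b\log^4m)$. If $b>m$, the bound $\min\{m,E\}\le m$ suffices.
\end{proof}

\subsection{Comparing Local and Global Measurements: Group Size and Sample Complexity}

\begin{theorem}\label{thm:groups}
Let $b\ge1$, $K\ge2$, $\epsilon\le\epsilon_0$ and $\kappa=\min\{K,\epsilon^{-2}\}$. The worst-case number of copies needed to estimate $K$ off-diagonal elements with $b$-local measurements satisfies
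\[
\frac c{\epsilon^2}\Big(1+\frac\kappa{b\log^4\kappa}\Big)\ \le\ N_b(K,\epsilon)\ \le\ \frac{C\log\kappa}{\epsilon^2}\Big(1+\frac{\kappa\log\kappa}b\Big).
\]
The lower bound holds for a list of elements in a single row of a state on $\mathcal O(b\log^6\kappa)$ qubits.
\end{theorem}

\begin{proof}
\textit{Upper bound.} After screening there are at most $4\kappa$ targets. Put $R=\lceil5\log(8\kappa)\rceil$. If $b<4R$, the upper bound of Theorem~\ref{thm:single} suffices. Otherwise divide the targets into batches of at most $\lfloor b/(4R)\rfloor$ elements. The strings occurring in a batch form a set $S$ of size at most $\min\{8\kappa,b/(2R)\}$, so Lemma~\ref{lem:batch} applies. By Hoeffding's inequality, $\mathcal O(\epsilon^{-2}\log\kappa)$ copies per batch make all estimates accurate with probability at least $9/10$. The number of batches is $\mathcal O(1+\kappa\log\kappa/b)$.

\textit{Lower bound.} Use Lemma~\ref{lem:states} with $m'=1$ and $m=\min\{K,\lfloor(132\epsilon)^{-2}\rfloor\}=\Theta(\kappa)$. The targets are the positions $(\emptyset,x_k)$. With $\alpha=3\epsilon$, Eq.~(\ref{eq:posgroup}) gives $\rho_0+\alpha H_{k0}\ge\rho_0/2$. By Eq.~(\ref{eq:targets}), the $k$th target equals $\alpha$ in this state and $0$ in $\rho_0$. A successful protocol therefore distinguishes the two. Lemma~\ref{lem:info}(a) and Eq.~(\ref{eq:Fgroup}) give
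\[
N\ge\frac{cm}{\epsilon^2\min\{m,\ b\log^4m\}},
\]
which is the claimed bound.
\end{proof}

For $K\le\epsilon^{-2}$, groups of $\mathcal O(K\log K)$ qubits thus achieve the $\mathcal O(\log K/\epsilon^2)$ bound of DMP-ST, however large the system is. Conversely, if $b\le K^{1-\delta}$ for a fixed $\delta>0$, the worst-case cost is polynomial in $K$. This is so even though each group in the hard example may contain an inverse-polylogarithmic fraction of all the qubits.

\begin{remark}
The assumption that the groups are disjoint matters. Circuits with overlapping layers of gates are not $b$-local for small $b$, and they can implement approximate classical shadows in logarithmic depth~\cite{shh}. Theorem~\ref{thm:groups} bounds the size of the largest set of qubits that a measurement connects. It is not a bound on circuit depth.
\end{remark}

\section{From entrywise estimation to tomography with trace-norm guarantees}

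\subsection{The Task and Earlier Sample Complexity Bounds}

Given a set $S$ of $d$ strings, we now want a matrix $\tilde\rho$ with $\|\tilde\rho-\rho_S\|_1\le\epsilon$, with probability at least $2/3$. Such an estimate predicts every bounded observable supported on the span of $S$. The state is arbitrary and may have weight outside $S$, as happens when a preparation leaks out of its intended subspace. Let $\Ntom_b(d,\epsilon)$ and $\Ntom_{\mathrm{sep}}(d,\epsilon)$ be the sample complexities for $b$-local and separable measurements, in the worst case over $n$ and $S$.

With unrestricted single-copy measurements, the entrywise argument of Ref.~\cite{wang} solves this task with $\mathcal O(d^3\log d/\epsilon^2)$ copies, and $\Omega(d^3/\epsilon^2)$ copies are necessary even with adaptivity~\cite{chlls}. When $S$ is the whole computational basis, single-qubit measurements need $10^n/\epsilon^2\approx d^{3.32}/\epsilon^2$ copies, up to factors polynomial in $n$~\cite{adly1,adly2}. For general $S$, the single-qubit procedure of Ref.~\cite{ljs} reaches Frobenius error $\epsilon'$ with $\mathcal O(d^4\log d/\epsilon'^2)$ copies. This corresponds to $\mathcal O(d^5\log d/\epsilon^2)$ copies for trace-norm error $\epsilon$.

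\subsection{Tomography With Groups of Qubits}

\begin{theorem}\label{thm:tomography}
Let $d\ge4$ and $\epsilon\le\epsilon_0$.
\begin{enumerate}
\item For $b\ge24\log d$,
\[
\frac{c\,d^3}{\epsilon^2}\Big(1+\frac d{b\log^4d}\Big)\ \le\ \Ntom_b(d,\epsilon)\ \le\ \frac{Cd^3}{\epsilon^2}\Big(1+\frac{d\log d}b\Big).
\]
The lower bound holds for every $b\ge1$.
\item If $\epsilon\le\epsilon_0/\sqrt d$, then $\Ntom_1(d,\epsilon)$ and $\Ntom_{\mathrm{sep}}(d,\epsilon)$ are both $\Theta(d^5/\epsilon^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Upper bounds.} Since $\|X\|_1^2\le d\|X\|_2^2$ for $d\times d$ matrices, Markov's inequality shows that it suffices to achieve
\begin{equation}\label{eq:mse}
\E\|\tilde\rho-\rho_S\|_2^2\le\frac{\epsilon^2}{3d}.
\end{equation}
For part 2, estimate each element separately from $\lceil3d^3/\epsilon^2\rceil$ copies, using Lemma~\ref{lem:one} off the diagonal.

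For part 1, put $R=\lceil5\log d\rceil$, $\eta=2^{-R/2}$ and $a=\min\{\lfloor b/(4R)\rfloor,\lceil d/2\rceil\}\ge1$. Divide $S$ into $g=\lceil d/a\rceil\ge2$ parts of size at most $a$. Apply Lemma~\ref{lem:batch} to the union of each pair of parts, using $L$ copies each time. Every off-diagonal element is covered at least once. Use another $L$ copies for the diagonal. The weights of $\rho$ on these unions sum to at most $g$, and $g\eta\le1$. Hence
\[
\E\|\tilde\rho-\rho_S\|_2^2\le\frac{1+4a^2(2g+2g^2\eta)}L\le\frac{33\,ad}L.
\]
The choice $L=\lceil99\,ad^2/\epsilon^2\rceil$ gives Eq.~(\ref{eq:mse}). The total number of copies is $\mathcal O(g^2L)=\mathcal O(d^4/(a\epsilon^2))$, as claimed.

\textit{Reduction to recovering signs.} Put $m=\lfloor d/2\rfloor$. There is an absolute constant $C_0$ such that at least $99\%$ of all $m\times m$ sign matrices have $\|\theta\|\le C_0\sqrt m$ \cite[Theorem~4.4.5]{vershynin}. Let $G$ be the set of these matrices, and put
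\[
\alpha=20\,C_0\,\epsilon\,m^{-3/2}.
\]
Suppose that a specified $m\times m$ submatrix of $\rho_S$ equals $\alpha\theta$ with $\theta\in G$, up to a known sign or transposition. Choose $\hat\theta\in G$ to fit the same submatrix of $\tilde\rho$ as well as possible in trace norm. If $\|\tilde\rho-\rho_S\|_1\le\epsilon$, then $\|\hat\theta-\theta\|_1\le2\epsilon/\alpha$. The number of wrong signs is then
\[
\tfrac14\|\hat\theta-\theta\|_2^2\le\tfrac14\|\hat\theta-\theta\|\,\|\hat\theta-\theta\|_1\le\frac{C_0\sqrt m\,\epsilon}\alpha=\frac{m^2}{20}.
\]
For any such family of states with $\rho_\theta\ge\rho_0/2$ on $G$, Lemma~\ref{lem:info}(b) therefore gives
\begin{equation}\label{eq:tomlower}
N\ge\frac{cm^2}{\alpha^2F}\ge\frac{c\,m^5}{\epsilon^2F}.
\end{equation}
Both constructions below use $2m$ strings. If $d$ is odd, we add one arbitrary string to $S$.

\textit{Lower bound in part 1.} Use Lemma~\ref{lem:states} with $m'=m$, and let $S$ consist of the strings $(\emptyset,l)$ and $(x_k,0)$. By Eq.~(\ref{eq:targets}), the states $\rho_\theta=\rho_0+\alpha\sum_{k,l}\theta_{kl}H_{kl}$ have the required submatrix. By Eq.~(\ref{eq:posgroup}), they satisfy $\rho_\theta\ge\rho_0/2$ on $G$ once $880\,C_0^2\epsilon\le1$. Substituting Eq.~(\ref{eq:Fgroup}) into Eq.~(\ref{eq:tomlower}) proves the claim.

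\textit{Lower bound in part 2.} Use Eqs.~(\ref{eq:AT}) and~(\ref{eq:rho0sep}) with $n=2m$ and $t=2$, and put
\[
\rho_\theta=\rho_0+\alpha\sum_{i,j=1}^m\theta_{ij}H_{\{i,\,m+j\}}.
\]
Let $S$ consist of the strings $\{i\}$ and $[n]\setminus\{m+j\}$ for $1\le i,j\le m$. The element of $\rho_\theta$ between these two strings is $-\alpha\theta_{ij}$. By Eq.~(\ref{eq:posall}), $\rho_\theta\ge\rho_0/2$ whenever $64m^2\alpha\le1$, which holds for $\epsilon\le\epsilon_0/\sqrt d$. Equation~(\ref{eq:Fsep}) allows $F=128$, so Eq.~(\ref{eq:tomlower}) gives $N\ge cd^5/\epsilon^2$.
\end{proof}

\begin{remark}
At precision $\epsilon\le\epsilon_0/\sqrt d$, the theorem shows two distinct effects of entangling measurements. Passing from single qubits to groups of $\mathcal O(\log d)$ qubits lowers the exponent of $d$ from five to four, because these groups can reject almost all of the state outside a batch. Lowering it from four to three requires sharing data across the whole block, and that takes groups of nearly $d$ qubits.
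\end{remark}

\section{Conclusion}

We have determined, up to polylogarithmic factors, the worst-case cost of estimating many density matrix elements by independent measurements on disjoint groups of $b$ qubits. Such a measurement can serve about $b$ arbitrary elements at once, and for suitable lists it cannot serve many more. The logarithmic dependence on $K$ in shadow-based direct measurement thus relies on measurements that connect many qubits. With single-qubit measurements, even unlimited classical communication cannot improve on diagonal screening followed by element-by-element estimation by more than a logarithmic factor in the worst case.

Three questions remain open. For $b>1$, Lemma~\ref{lem:hiding} uses the product form of the measurement, and feed-forward between groups within a copy may change the dependence on $K$. The hard states in Theorem~\ref{thm:tomography} have weight outside $S$, so a promise that the state is supported on $S$ may lower the cost. Finally, the exact powers of the logarithms in Theorems~\ref{thm:groups} and~\ref{thm:tomography} are not determined here.

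\end{document}
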